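# Exact Optimality over All Codebooks in Private Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unbiased estimation of the mean of unit vectors from $b$-bit, $\varepsilon$-locally private messages with shared randomness. Isik, Chen, Özgür, Weissman and No found the best encoder for a randomly rotated simplex with $M=2^b$ vertices, and conjectured that no other codebook does better. We prove that their scheme is *exactly* optimal among *all* protocols, for every $b$, once $\varepsilon\ge\ln(M\ln M)+O(1)$. This threshold is sharp up to the additive constant: for every $b\ge2$, the conjecture fails at $\varepsilon=\ln(2M\ln M)+o(1)$. We also find the exact optimum for $\varepsilon\le 1/(2M)$, where one bit suffices. The non-private case of our argument proves Tarpey's conjecture that the regular simplex is the optimal $(d+1)$-point quantizer of the standard Gaussian in $\mathbb R^d$.

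## 1 Introduction

In federated learning, a server averages vectors that users can reveal only through short, private messages. Under local differential privacy (LDP) alone, `PrivUnit` [2] has the smallest possible error [1]. Under an additional bit budget, the optimal error is known up to a constant factor [3], and compressing `PrivUnit` approaches it at the cost of extra bits [5, 14].

Isik et al. [7] asked for the exact optimum under both constraints. They introduced Randomly Rotating Simplex Coding (`RRSC`). Their main theorem says that *if* the codebook is a randomly rotated simplex, then a $k$-closest encoder is optimal. They left the optimality of the codebook as a conjecture. A competing protocol may use codewords of different lengths and messages of different probabilities, and symmetrization removes neither freedom.

### 1.1 Contributions

Our main result is a converse for all protocols. It matches the error of `RRSC` exactly whenever $e^\varepsilon\ge CM\ln M$, for an absolute constant $C$ (Theorem 3.2). For large $b$, this range contains the operating point $\varepsilon=b$ considered in [7]. The same proof identifies the optimal $M$-point Gaussian quantizer for all $4\le M\le d+1$ (Theorem 3.3).

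We then show that the unrestricted conjecture is false for every $M\ge4$, and that the order $M\ln M$ cannot be lowered (Theorem 3.6). Finally, we determine the exact optimum in the high-privacy regime, again with a threshold of the right order (Theorem 3.7).

### 1.2 Related Work

Mulgund [11] proved the weak simplex and simplex mean width conjectures, using a Gaussian product inequality of Milman, Nakamura and Tsuji [10]. Jin et al. [8] proved a spherical strengthening. These results imply that the simplex is best among *equal-norm* codebooks with $1$-closest encoding. We use two ideas from [11]: adding an auxiliary Gaussian to the scores, and tilting so that the product inequality applies. Our Lemma 3.4 is that tilting argument, written for unequal thresholds.

Without equal norms, even the non-private problem was open. Tarpey [15] conjectured that the simplex is the optimal Gaussian quantizer. Gou and Long [6] proved the three-point case with a bound that has one term per codeword, and showed that their bound cannot be tight for the tetrahedron. Our bound also has one term per codeword, but it is tight for every simplex.

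Binary mechanisms are known to be optimal at high privacy in other problems, including testing on finite alphabets [9] and scalar mean estimation [12].

## 2 Problem Setting and Preliminaries

**Problem Setting.** User $i\in[n]$ holds $v_i\in\mathbb S^{d-1}$ and sends one message in $[M]$. We allow any integer $M\ge2$. Given the shared randomness, which is independent of the data, the users randomize independently and each randomizer is $\varepsilon$-LDP. The server's estimate of $\frac1n\sum_iv_i$ must be unbiased. We write $\mathrm{Err}^*$ for the infimum of the worst-case mean squared error over all such protocols.

**Channels.** Let $X\sim N(0,I_d)$ and $\chi_d=\mathbb E\|X\|$. A channel is a family of functions $Q_1,\dots,Q_M\ge0$ on $\mathbb R^d$ with sum one. It is $\varepsilon$-LDP if $Q_m\le e^\varepsilon q_m$, where $q_m=\inf Q_m$. It is *spherical* if it depends only on $x/\|x\|$. Omitting unused messages, define
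$$J(Q)=\sum_m\frac{\|\mathbb E[XQ_m(X)]\|^2}{\mathbb E Q_m(X)}.$$

**Notation.** Let $Y$ be the maximum of $M$ independent standard normals, and set
$$\mu=\mathbb EY,\quad a=\frac{M\mu}{M-1},\quad \sigma=\frac a{\sqrt M},\quad W^2=a\mu=a^2-\sigma^2,\quad \lambda=e^\varepsilon-1.$$
The constants $C$ and $C_i$, and those implied by $O(\cdot)$ and $\Omega(\cdot)$, are positive and absolute.

**RRSC.** For $d\ge M-1$, the channel of $\texttt{RRSC}(k)$ gives relative weight $e^\varepsilon$ to the $k$ simplex vertices closest to the input, and weight $1$ to the others. Let $S_k$ be the expected sum of the $k$ largest of $M$ independent standard normals, interpolated linearly for fractional $k$. The inner products of $X$ with the unit vertices are distributed as $\sqrt{M/(M-1)}\,(Z_m-\bar Z)$ with $Z_m$ i.i.d. standard normal. By symmetry,
$$\sqrt{J}=\sqrt{\frac M{M-1}}\;\frac{\lambda S_k}{M+\lambda k}.\tag{1}$$

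**Gaussian Functions.** Let $\varphi,\Phi$ be the standard normal density and distribution function. At a level $y\in\mathbb R$, put
$$r=\frac{\varphi(y)}{\Phi(y)},\quad u=y+r,\quad V=1-ru,\quad \ell=-\ln\Phi(y),\quad \psi=\ell-\frac{r^2}2.$$
Here $u$ and $V$ are the mean and variance of $y-Z$ given $Z\le y$, for $Z$ standard normal. We have $du/dy=V$, and $y\mapsto u$ maps $\mathbb R$ onto $(0,\infty)$. An explicit argument, as in $r(z)$ or $\psi(z)$, always denotes a value of $u$. In this variable $\psi'=-r$, and $\psi$ is positive, decreasing and convex, with $\psi(0+)=\infty$.

Inside expectations, these functions are evaluated at $y=Y$. Integration by parts gives $\mathbb Er=a/M$ and $\mathbb Eu=a$.

## 3 Main Results

### 3.1 Reduction to a Single Channel

We first put the canonical-protocol reductions of [1, 7] into variational form.

**Lemma 3.1.** *Randomly rotating a spherical $\varepsilon$-LDP channel $Q$ gives a protocol with error $\frac1n(\chi_d^2/J(Q)-1)$. The infimum of these errors is $\mathrm{Err}^*$.*

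The proof is in Appendix A.

### 3.2 Exact Optimality of the Simplex

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $n\ge1$, $M\ge4$, $d\ge M-1$ and $e^\varepsilon\ge CM\ln M$,*
$$\mathrm{Err}^*=\frac1n\left[\frac{M-1}{M}\left(\frac{e^\varepsilon+M-1}{e^\varepsilon-1}\right)^2\frac{\chi_d^2}{\mu^2}-1\right],$$
*and $\texttt{RRSC}(1)$ attains this error.*

The remaining bit budget, $b=1$, is covered for every $\varepsilon$ by Theorem 3.7. Without privacy, we obtain the following.

**Theorem 3.3.** *For $M\ge4$ and any $c_1,\dots,c_M\in\mathbb R^d$,*
$$\mathbb E\min_m\|X-c_m\|^2\ge d-W^2.$$
*Equality holds exactly when the $c_m$ form a regular simplex of circumradius $W$ centered at the origin.*

Together with the classical case $M=2$ and the case $M=3$ in [6], this proves Tarpey's conjecture. Appendix D derives both theorems from the next two lemmas.

### 3.3 Comparing One Codeword at a Time

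The first lemma removes the angles between codewords from the problem.

**Lemma 3.4.** *Let $n_m$ be finitely many unit vectors, and let $p$ satisfy $\langle n_m,p\rangle<t_m$ for all $m$. Then*
$$\ln\Pr[\langle n_m,X\rangle\le t_m\ \forall m]\ge-\sum_m\psi\big(t_m-\langle n_m,p\rangle\big)-\tfrac12\|p\|^2.$$

To the score of a codeword of norm $\rho$ we add $\sigma_\rho Z$, where $Z$ is one auxiliary standard normal. With the same coefficient for every codeword, short codewords would make our bound infinite. The key step is to give them a larger coefficient. Write $s^2=\rho^2+\sigma_\rho^2$ and choose
$$\sigma_\rho=\sigma\quad(\rho\ge W),\qquad \sigma_\rho=\sigma+0.4(a-s)\quad(\rho<W).$$
In the second case these equations have a unique solution $s\in[(\sigma+0.4a)/1.4,\,a)$. For $\theta=1-\omega\in(0,1]$, define
$$\delta=|s-a|,\quad \Delta=\frac{\rho^2-W^2}{2a},\quad z_\theta=\frac{ay+a\theta\Delta+\sigma_\rho\sqrt M\,r}{s},\quad H_\theta(\rho)=\mathbb E\,\frac{\psi(z_\theta)-\psi(u)}{r}.$$

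**Lemma 3.5.** *There are constants $C_1,C_2$ such that, for $M\ge4$, $\rho\ge0$ and $0\le\omega\le C_1/a^2$, we have $z_\theta>0$ at every level and*
$$H_\theta(\rho)\le\omega\Delta-C_2\min(\delta^2,1)/a.$$
*If $s\ge a+2$, then also $H_\theta(\rho)\le-C_2/a$.*

Thus each codeword pays for having a norm other than $W$. The proof, in Appendix C, compares $u$ with a Gumbel variable.

### 3.4 Sharpness of the Threshold

Let $\mu'=S_2-S_1$ and $\varepsilon_M=\ln\big(1+M\mu'/(\mu-\mu')\big)$.

**Theorem 3.6.** *Let $M\ge4$ and $d\ge M-1$. For $\varepsilon$ in a neighborhood of $\varepsilon_M$, the simplex with $M-1$ vertices and $1$-closest encoding has strictly smaller error than every $\texttt{RRSC}(k)$ with $M$ vertices. Moreover, $\varepsilon_M=\ln(2M\ln M)+o(1)$ as $M\to\infty$.*

Since $k$-closest encoding is optimal for the simplex [7, Theorem 3.6], this disproves the codebook conjecture of [7]. The proof is in Appendix E.

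### 3.5 Exact Optimality in the High-Privacy Regime

The *one-bit scheme* applies randomized response to the sign of a shared random projection. It is `RRSC` with two vertices, and its decoded output is that of the hemisphere mechanism of [4].

**Theorem 3.7.** *If $\varepsilon\le1/(2M)$, or if $M=2$ and $\varepsilon>0$ is arbitrary, then the one-bit scheme is optimal and*
$$\mathrm{Err}^*=\frac1n\left[\frac\pi2\chi_d^2\coth^2\frac\varepsilon2-1\right].$$
*If $M\ge3$ and $\varepsilon\le1/(2M)$, every $\texttt{RRSC}(k)$ with $M$ vertices is strictly suboptimal. If $M\ge4$ is even, $d\ge M/2$ and $\tanh(\varepsilon/2)>\pi/M$, the one-bit scheme is strictly suboptimal.*

The proof is in Appendix F.

## 4 Numerical Comparison

The table evaluates (1) for a budget of two bits. Each entry is $1/J$, the limit of $n\,\mathrm{Err}/d$ as $d\to\infty$.

| $\varepsilon$ | `RRSC`, best $k$ | three vertices | one bit |
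|---|---|---|---|
| $0.1$ | 683.2 | 811.4 | 629.4 (optimal) |
| $\varepsilon_4\approx0.964$ | 8.50 | 7.56 | 7.83 |

## 5 Discussion & Conclusion

The simplex is the exactly optimal codebook when $e^\varepsilon\ge CM\ln M$, and an antipodal pair is exactly optimal when $\varepsilon\le1/(2M)$. Both thresholds have the correct order.

**Limitations and Future Work.** We have not computed $C$, and for $M\ge3$ we do not identify the optimum between the two regimes. A natural question is whether it is always attained by a simplex with at most $M$ vertices once $\varepsilon$ exceeds an absolute constant. We also do not address the other conjecture of [7], on the best encoder for an arbitrary fixed codebook.

## A Proof of Lemma 3.1

Let $v$ be uniform on the sphere, let $m\sim Q(v)$, and put $c_m=\mathbb E[v\mid m]$. The length and direction of $X$ are independent, so $j:=\mathbb E\|c_m\|^2=J(Q)/\chi_d^2$.

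With a shared Haar orthogonal matrix $A$, a user sends $m\sim Q(A^\top v_i)$ and the server decodes $Ac_m/j$. By equivariance the decoded mean is a multiple of $v_i$, and its inner product with $v_i$ is $1$. The second moment is $1/j$. Averaging with independent matrices gives error $(1/j-1)/n$.

Conversely, let $j^*$ be the supremum of $j$. Run any protocol on independent uniform inputs. Let $S=\sum v_i$, let $T$ be $n$ times the estimate, and let $\hat S$ be the conditional mean of $S$ given the messages and the shared randomness.

Given the shared randomness, $\hat S$ is a sum of independent centered vectors, each with second moment at most $j^*$. Unbiasedness gives
$$n=\mathbb E\langle T,S\rangle=\mathbb E\langle T,\hat S\rangle\le\sqrt{nj^*\,\mathbb E\|T\|^2}.$$
Hence $\mathbb E\|T-S\|^2=\mathbb E\|T\|^2-n\ge n(1/j^*-1)$. ∎

## B Proof of Lemma 3.4

We use the following inequality ([10]; see [11, Lemma 4.1] for this form). Let $(\xi_m)$ be a centered Gaussian vector with unit variances, possibly singular. Let $f_m\ge0$ be bounded and log-concave, with $\mathbb Ef_m(\xi_m)>0$ and $\mathbb E[\xi_mf_m(\xi_m)]=0$. Then $\mathbb E\prod f_m(\xi_m)\ge\prod\mathbb Ef_m(\xi_m)$.

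The right side of the lemma tends to $-\infty$ at the boundary of its domain and at infinity. We may therefore take $p$ to be its maximizer. With $z_m=t_m-\langle n_m,p\rangle$, stationarity gives $p=-\sum r(z_m)n_m$.

Translating $X$ by $p$ shows that the probability equals
$$e^{-\|p\|^2/2}\,\mathbb E\prod_mf_m(\langle n_m,X\rangle),\qquad f_m(x)=e^{r(z_m)x}\mathbf 1\{x\le z_m\}.$$
Completing the square shows that $f_m$ has Gaussian first moment zero and Gaussian integral $e^{-\psi(z_m)}$. The product inequality finishes the proof. ∎

## C Proof of Lemma 3.5

### C.1 Gaussian estimates

Put $B=\ell/r$, $h=u/V=-r'/r$ and $w=\Phi^M/V$, where primes denote $d/du$. The random variable $u$ has density $Mrw$.

By [13], $V$ is increasing; equivalently, $V<u^2$. So $r'=1-1/V$ increases and $r$ is convex. Since $\ell=\int_y^\infty r\,dy$, $\psi=\int_y^\infty rV\,dy$ and $d\ln r/dy=-u$, the function $B$ decreases, $B\le1/u$, and $\psi\ge V\ell$.

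We use the following rounded values.

| $y$ | $\Phi$ | $r$ | $V$ | $B$ |
|---|---|---|---|---|
| −1 | .1587 | 1.5251 | .1991 | 1.2071 |
| −0.5 | .3085 | 1.1411 | .2685 | 1.0305 |
| 0 | .5000 | .7979 | .3634 | .8687 |
| 0.5 | .6915 | .5092 | .4862 | .7246 |
| 0.75 | .7734 | .3894 | .5563 | .6600 |
| 1 | .8413 | .2876 | .6297 | .6007 |
| 1.25 | .8944 | .2042 | .7030 | .5467 |
| 1.5 | .9332 | .1388 | .7726 | .4982 |
| 1.75 | .9599 | .0899 | .8346 | .4549 |
| 2 | .9772 | .0552 | .8865 | .4165 |
| 2.25 | .9878 | .0321 | .9267 | .3828 |
| 2.5 | .9938 | .0176 | .9556 | .3532 |

Between consecutive rows, bound each monotone factor by its endpoint value. Outside the table, use $V\le1$ and $VB\le1/h$, with the monotonicity of $h$ proved next. This gives
$$VB\le0.425,\qquad(1.8V-0.8)B\le0.365,\qquad w\le1.1\ \text{ for }y\ge1.\tag{2}$$

**The function $h$.** We have $h\ge\max(u,1/u)$ and $h'=(h^2/u)(u+1/u-h)$. At a critical point, $h=u+1/u$ and $h''$ has the sign of $u-1$. Since $h\to\infty$ at both ends, $h$ decreases to a minimum at some $u\ge1$ and then increases. Also $h'-1=(1-V)(V+V^2-u^2)/V^3<0$ for $u\ge2$.

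For $y\le0$, the variable $y-Z$ given $Z\le y$ has a decreasing density, so $V\ge u^2/3$. Let $u_0=0.5251\ldots$ be the value of $u$ at $y=-1$. With the table, these facts give
$$h\ge\max(2,u);\qquad h\le\max(2.64,\,u+0.27)\ \ (u\ge u_0);\qquad h\le3.75r\ \ (u<u_0).\tag{3}$$

Given $Y<-1$, the variable $-1-Y$ is dominated by an exponential of rate $6.1$. Since $|dr/dy|\le1$, it follows that
$$\mathbb E[h;\,u<u_0]\le6.4\,(0.1587)^M,\qquad \mathbb E[hr^2;\,u<u_0]\le18.75\,(0.1587)^M.\tag{4}$$

**Convex order.** The variable $M\ell$ is standard exponential, so $G=-\ln(M\ell)$ is Gumbel, with mean $\gamma$ (Euler's constant). If $T$ is nondecreasing and $L$-Lipschitz, then
$$T(G)-\mathbb ET(G)\le_{\rm cx}L(G-\gamma).\tag{5}$$
To see this, take the tangent of a convex test function at the left side. Its slope and the difference of the two sides are both nondecreasing in $G$, so their covariance is nonnegative.

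Since $du/dG=VB$, (5) applies to $u-a$ with $L=0.425$. The same Lipschitz bound and the standard values of expected normal maxima give
$$1.3725\le a\le\bar a:=1.373+0.425\ln(M/4),\qquad a>1.77\ \text{ for }M\ge12.$$
The bound $\sigma\le\bar a/\sqrt M$ decreases in $M$.

Finally, $R=Mr/a$ has mean one and increases with $M\ell$, while $R/(M\ell)=1/(aB)$ decreases. By single crossing, $R\le_{\rm cx}\mathrm{Exp}(1)$.

**The integrand.** Write
$$D(x)=\frac{\psi(u+x)-\psi(u)}{r(u)}=-\int_0^x\frac{r(u+t)}{r(u)}\,dt.$$
This function is decreasing, $D(x)\ge-x$, and convexity of $r$ gives
$$D(x)\le-x+h(u)x^2/2\qquad(x\ge0).\tag{6}$$
In C.2 and C.3 we take $\theta=1$ and $x=z_1-u$, so that $H_1=\mathbb ED(x)$.

### C.2 Long codewords

Let $s\ge a$. Put $\eta=\delta/s$, $u_c=a+\delta/2$ and $h_0=\max(2,a)$. Then $x=\eta(u_c-u)$, so $z_1>0$ and $\mathbb Ex=\delta^2/(2s)$.

Jensen's inequality gives $Mr(a)\le a$. By (3),
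$$\Pi:=M\int_{u_c}^\infty\psi\,du\le ae^{-h_0\delta/2}/h_0^2.$$
On $u>u_c$, both $D(x)$ and $D(x)+x$ are nonnegative. Using $w\le1.1$ and changing variables,
$$\mathbb E[D(x);\,u>u_c]\le1.1\frac\delta a\Pi\le\frac{1.1\,\delta e^{-h_0\delta/2}}{h_0^2},\tag{7}$$
$$\mathbb E[D(x)+x;\,u>u_c]\le1.1\Big(\frac\delta a-\eta\Big)\Pi\le0.55e^{-\delta}\,\mathbb Ex.\tag{8}$$

From $\Pr[G>t]\ge e^{-t}-e^{-2t}/2$ we get $\mathbb E(\gamma-G)_+^2\le\pi^2/6-2e^{-\gamma}+e^{-2\gamma}/4<0.601$. So (5) and Minkowski's inequality give
$$\mathbb E(u_c-u)_+^2\le q(\delta):=\min\{(\delta/2+0.33)^2,\ \delta^2/4+0.298\}.$$

**The range $0<\delta\le1.4$.** Combining (3), (4), (6) and (8),
$$\frac{H_1+\mathbb Ex}{\mathbb Ex}\le\max\Big(1,\frac{2.64}{1.372+\delta}\Big)q(\delta)+0.55e^{-\delta}+0.01.$$
Use the first branch of $q$ on $[0,0.6]$ and the second on $[0.6,1.4]$. Each resulting bound is convex in $\delta$. The values at $0$, $0.6$ and $1.4$ are below $0.78$, $0.85$ and $0.94$. Hence $H_1\le-0.03\,\delta^2/s$.

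**The range $\delta\ge1.4$.** The function $x_+$ increases pointwise with $\delta$. Put $N=0.788(h_0+0.97)+0.02$. By (3) and (4), $\mathbb E[h\,(a+0.7-u)_+^2]\le N$.

Since $0.7/N\le1.4/(a+1.4)$, we have $x_+\ge(0.7/N)(a+0.7-u)_+$. Monotonicity of $D$ and (6) then give $\mathbb ED(x_+)\le-0.245/N$.

The bound (7) is at most $1.54e^{-0.7h_0}/h_0^2\le0.225/N$, the worst case being $h_0=2$. Hence $H_1\le-0.02/N=-\Omega(1/a)$.

### C.3 Short codewords

Let $s<a$, and put
$$\nu=\delta/s,\quad\beta=0.4\sqrt M,\quad f(u)=u+\beta r(u),\quad A=a+0.4\sigma-0.42\delta.$$
The definition of $s$ gives $a\Delta=-\delta A$. Therefore
$$x=\nu(f-A),\qquad\mathbb Ex=\frac{0.42\,a\nu^2}{1+\nu},\qquad1+\nu\le\frac{1.4}{0.4+M^{-1/2}}.$$
In particular $\nu\le2.5$ and $\delta\le5a/7$, and $\nu>1$ forces $M\ge12$.

**Step 1: if $x<0$, then $z_1\ge u_0$.** We first show that
$$2u+\beta r(u)\ge a+u_0+0.4\sigma\qquad\text{for all }u>0.\tag{9}$$

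Suppose $M\le500$. The right side is below $4.11$, so only $y\le2$ matters. Let $u_1=0.64108$, $r_1=1.14108$ and $h_1=2.3878$ be the (rounded) values at $y=-0.5$. The shape of $h$ gives $r(u)\ge r_1e^{-h_1(u-u_1)}$ for $y\le2$. Minimizing over $u$, the left side of (9) is at least
$$2u_1+\frac2{h_1}\Big(1+\ln\frac{\beta r_1h_1}2\Big)\ge2.191+0.4187\ln\frac M4.$$
The right side is at most $1.899+0.425\ln(M/4)+0.4\sigma$. This suffices, since $0.4\sigma\le0.275$ always and $0.4\sigma\le0.2$ for $M\ge16$.

Suppose $M>500$, and let $p=\sqrt{2\ln M}$. Since $\mu\le p$, the right side of (9) is at most $2u_2:=p+0.6$. Also
$$\beta r(u_2)\ge\beta\varphi(u_2)\ge0.159\,e^{p^2/4-(p+0.6)^2/8}>1/e.$$
As $h\ge2$, for $u<u_2$ we get $\beta r(u)\ge e^{2(u_2-u)-1}\ge2(u_2-u)$. This proves (9).

Now let $P=a+0.4\sigma-u_0-\beta r$ and $t=\delta/a\le5/7$. If $x<0$, then $u-u_0<P$, while (9) says $u-u_0\ge P/2$. So $0<P\le a$, and
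$$\frac sa(z_1-u_0)=u-u_0-tP+0.42at^2\ge P\big(\tfrac12-t+0.42t^2\big)\ge0.$$
In particular $z_1>0$ at every level.

**Step 2: an exponential majorant.** Let $K=a+1.4$ and $E_K(x)=(e^{-Kx}-1)/K$. We claim that
$$D(x)\le E_K(x)+(u-a-0.7)_+\min\Big(\frac{x^2}2,\frac1{K^2}\Big)+\frac{\nu^2\beta^2hr^2}2\mathbf 1\{u<u_0\}.\tag{10}$$

If $x<0$, then $[z_1,u]\subset[u_0,a+0.275]$. There $h\le K$, so $D(x)\le E_K(x)$.

If $u<u_0$, then $0\le x\le\nu\beta r$ by Step 1 and $A\ge0.7a$. So (6) applies.

Otherwise $x\ge0$ and $u\ge u_0$. Put $\hat u=\max(u,a+0.7)$, $\hat h=\hat u+0.27$ and $\hat K=\hat u+0.7$. On $[u,\hat u]$ we have $h\le\hat K$. Beyond $\hat u$,
$$r(\hat u+t)/r(\hat u)\ge e^{-\hat ht-t^2/2}.$$
The last function crosses $e^{-\hat Kt}$ once, from above. By the Mills ratio bound, its integral over $t\ge0$ is at least $1/(\hat h+1/\hat h)\ge1/\hat K$. So all its partial integrals dominate those of $e^{-\hat Kt}$, and $D(x)\le E_{\hat K}(x)$. Since $\partial_KE_K(x)=\int_0^xte^{-Kt}dt$, (10) follows.

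Next we bound the means of the last two terms of (10). By (5) and the bound $e^{-g}$ on the Gumbel density,
$$\mathbb E(u-a-0.7)_+\le0.425e^{-\gamma-0.7/0.425}<0.046.$$
For $u\ge a+0.7$ we have $0\le x\le\nu(u-a+0.42\delta)$, because $\beta r(a)\le0.4\sigma$. The same comparison bounds the mean of the middle term by
$$\min\big\{0.046/K^2,\ \ 0.023\,\nu^2[(1.55+0.42\delta)^2+0.37]\big\}.\tag{11}$$
By (4), the mean of the last term is at most
$$1.5M(0.1587)^M\nu^2\le\min\{0.03/K^2,\ 0.004\,\nu^2\}.\tag{12}$$

**Step 3: the exponential moment.** The convex function $f$ has its minimum at the point $u_*$ where $\beta rh=1$, that is, where $V=\beta/(1+\beta)\ge4/9$. Write $f=f_\uparrow+F$ with $f_\uparrow(u)=f(\max(u,u_*))$. Then $F$ is nonincreasing, and
$$0\le F\le0.4\sigma(R-R_*)_+,\qquad R_*=\frac1{0.4\sigma h(u_*)}.$$
Since $R\le_{\rm cx}\mathrm{Exp}(1)$, we have $\mathbb EF^2\le0.32\sigma^2e^{-R_*}$. This yields
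$$(1+\nu)\,\mathbb EF^2\le0.05.\tag{13}$$
Indeed, if $u_*$ lies at a level $y\le2$, then $h(u_*)\le2.32$ and $R_*\ge1.56$. Moreover $(1+\nu)\sigma^2\le1.4\bar a^2/(0.4M+\sqrt M)\le0.734$, the middle expression being decreasing in $M$. If the level exceeds $2$, then $M>380$ and $\sigma^2\le0.029$, which also gives (13).

By (2), $f_\uparrow$ is $L$-Lipschitz in $G$ with $L=0.365$. Let
$$\Lambda(t)=\ln\mathbb Ee^{-t(G-\gamma)}=\ln\Gamma(1+t)+\gamma t=t^2\sum_{j\ge1}\int_0^1\frac{v\,dv}{j(j+vt)}.$$
The series shows that $\Lambda(t)/t^2$ decreases and that $\Theta(t)=2(1+t)\Lambda(t)/t^2$ increases. Since $KL\ge1$, we get $\Lambda(KL\nu)\le K^2L^2\Lambda(\nu)$.

The functions $e^{-K\nu f_\uparrow}$ and $e^{-K\nu F}$ are oppositely monotone, hence negatively correlated. Apply (5) to the first, and $e^{-t}\le1-t+t^2/2$ to the second. With (13),
$$-\frac1K\ln\mathbb Ee^{-Kx}\ge\frac{a\nu^2}{2(1+\nu)}\Big[0.84-\frac Ka\big(L^2\Theta(\nu)+0.05\big)\Big].$$
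The bracket is bounded below as follows.

| range of $\nu$ | $K/a\le$ | $\Theta(\nu)\le$ | bracket $\ge$ |
|---|---|---|---|
| $(0,0.5]$ | 2.021 | 2.014 | 0.19 |
| $(0.5,1]$ | 2.021 | 2.309 | 0.115 |
| $(1,2.5]$ | 1.792 | 2.962 | 0.04 |

Let $x_0$ be $a\nu^2/(2(1+\nu))$ times the entry in the last column. Then $\mathbb EE_K(x)\le E_K(x_0)$ and $Kx_0\ge0.02\delta^2$.

**Step 4: conclusion.** Suppose $K^2x_0\ge0.1$. Then $E_K(x_0)\le-0.098/K^2$, while (11) and (12) total at most $0.076/K^2$. So $H_1\le E_K(x_0)/5=-\Omega(\min(\delta^2,1)/a)$.

Otherwise $x_0<0.01301$. The table forces $\nu\le0.5$, and then $\delta^2\le0.137a$. Now (11) and (12) total at most $0.06a\nu^2$, while $E_K(x_0)\le-0.98x_0\le-0.062a\nu^2$. So $H_1\le-0.002\,\delta^2/a$.

This proves the lemma for $\theta=1$.

### C.4 The case $\theta<1$

Let $\omega\le C_1/a^2$ with $C_1$ sufficiently small.

**Long codewords.** Here $z_\theta=u+\eta(\theta u_c-u)>0$, and $0\le z_1-z_\theta\le\omega\Delta$.

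Suppose $\delta\le2$. As in (7),
$$\mathbb E\frac{r(z_\theta)}{r(u)}\le1+1.1\frac\delta aM\psi(\theta u_c)=1+O(\delta/a),$$
where we used $M\psi(\theta a)=O(1)$, a consequence of (3) and $Mr(a)\le a$. Convexity of $\psi$ gives $H_\theta\le H_1+\omega\Delta+O(\omega\delta^2/a)$, which suffices.

Suppose $\delta\ge2$. Then $\theta u_c\ge a+0.45\delta$, so the bound $-0.245/N$ from C.2 still holds on $u<\theta u_c$. The analogue of (7) is
$$1.1\,\delta e^{-0.45h_0\delta}/h_0^2\le1.54e^{-0.7h_0}/h_0^2.$$
Hence $H_\theta\le-0.02/N$.

**Short codewords.** Here $z_\theta=z_1+\omega|\Delta|a/s$ and $|\Delta|=O(\delta)$. Convexity gives
$$H_\theta\le H_1-\omega|\Delta|\,\mathbb E[r(z_\theta)/r(u)].$$
The expectation is nonnegative. For $\delta\le1$ it is also at least $1-\mathbb E[h(z_\theta-u)]=1-O(\delta)$, because $\|h\|_{L^2}=O(a)$ and $\|z_\theta-u\|_{L^2}=O(\delta/a)$.

Since $\delta\le a$, we obtain $H_\theta\le H_1+\omega\Delta+O(\omega a\min(\delta^2,1))$. For small $C_1$, the last term is absorbed by the bound on $H_1$. ∎

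## D Proofs of Theorems 3.2 and 3.3

Fix $c_1,\dots,c_M$, and let $\theta$ be as in Lemma 3.5. A subscript $m$ refers to the quantities of Section 3.3 for $\rho=\|c_m\|$. Define
$$T_m=\frac{\langle c_m,X\rangle+\sigma_mZ}a-\theta\Delta_m.$$
Apply Lemma 3.4 in $\mathbb R^{d+1}$ with $n_m=(c_m,\sigma_m)/s_m$ and $p=(0,-\sqrt M\,r)$. For every $S\subseteq[M]$ and every level $y$,
$$\Pr[T_m\le y\ \forall m\in S]\ge e^{-Mr^2/2-\sum_S\psi(z_{\theta,m})}\ge\Phi^M\Big(1+M\psi(u)-\sum_{m\in S}\psi(z_{\theta,m})\Big).\tag{14}$$

**Proof of Theorem 3.3.** Take $\theta=1$ and $S=[M]$, and integrate over $y$. Since $Y$ has density $Mr\Phi^M$, Lemma 3.5 gives
$$\mathbb E\max_mT_m\le\mu+\frac1M\sum_mH_1(\|c_m\|)\le\mu.$$
The inequality follows from $\mathbb E\min_m\|X-c_m\|^2=d+W^2-2a\,\mathbb E\max_mT_m$.

Equality holds exactly when all $\|c_m\|=W$ and $\mathbb E\max_m\langle c_m,X\rangle=W^2$. By [11, Corollary 2.7], $M$ unit vectors $n_m$ satisfy $\mathbb E\max_m\langle n_m,X\rangle=W$ exactly when they form a centered regular simplex. ∎

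**Proof of Theorem 3.2.** Take $\theta=\lambda/(\lambda+M)$, so that $\theta/\lambda=\omega/M$. Since $a^2=O(\ln M)$, a large $C$ makes $\omega a^2$ as small as we need. By Lemma 3.1 and (1), it suffices to prove $J(Q)\le\theta^2W^2$ for every $\varepsilon$-LDP channel.

*Step 1: privacy as a system of caps.* We may assume that $\bar q=1-\sum q_m>0$, since otherwise $J(Q)=0$. Write $Q_m=q_m+\bar q\,g_m$. Then
$$\sum_mg_m=1,\qquad0\le g_m\le\kappa_m:=\min(1,\lambda q_m/\bar q).$$
Let $\theta c_m=\mathbb E[X\mid m]$, with $c_m=0$ for unused messages. Then
$$J(Q)-\theta^2W^2=2\theta\sum_m\mathbb E\,Q_m(X)\big(\langle c_m,X\rangle-\theta a(\Delta_m+\mu)\big).$$
We have $q_m\ge\bar q\kappa_m/\lambda$ and $\Delta_m\ge-\mu/2$, and $Z$ is independent of $X$. It therefore suffices to show that
$$M\Big(\mathbb E\sum_mg_m(X)T_m-\mu\Big)\le\omega\sum_m\big(\kappa_m\Delta_m-(1-\kappa_m)\mu\big).\tag{15}$$

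*Step 2: using the caps.* Call $m$ *near* if $\delta_m\le\delta_0$, a small absolute constant fixed in Step 3. Put $e_m=1-\kappa_m$ for near $m$, and $e_m=0$ otherwise. For $A_y=\{m:T_m>y\}$,
$$\sum_{m\in A_y}g_m\le1-\prod_{m\in A_y}e_m+\frac12\sum_{m\in A_y}e_m.\tag{16}$$
For $|A_y|\le1$ this follows from the caps. For $|A_y|\ge2$ the right side is at least $1$.

The product in (16) is the probability that $A_y$ misses a random set $S$ which omits each $m$ independently with probability $e_m$. So (14) bounds its mean from below.

Use (16) on the window $I=\{y:\frac18\le M\ell\le\frac14\}$, and use $\sum_{A_y}g_m\le\mathbf 1\{A_y\ne\emptyset\}$ elsewhere. Integrating over $y$, the left side of (15) is at most
$$\sum_m\big(H_\theta(\|c_m\|)-e_m\Gamma_m\big),\qquad\Gamma_m=M\int_I\Big(\Phi^M\psi(z_{\theta,m})-\tfrac12\Pr[T_m>y]\Big)dy.$$

*Step 3: $\Gamma_m=\Omega(1/a)$ for near $m$.* On $I$ we have $y>1.5$, and (2) gives $|u-a|=O(1)$. The Mills ratio bound gives $B=\Omega(1/a)$, so $\sqrt M\,r=O(1)$.

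Write $\Pr[T_m>y]=1-\Phi(y_m)$. In the notation of Appendix C, $y_m-y$ equals $\eta(\theta u_c-y)$ or $\nu(y-\theta A)$. Hence both $y_m-y$ and $z_{\theta,m}-u$ are $O(\delta_m/a)$ on $I$. The logarithmic derivatives of $\psi$ and $1-\Phi$ are $O(a)$ in this range.

Now use $\psi\ge V\ell\ge0.772\ell$ and $1-\Phi\le\ell$. For small $\delta_0$, the integrand is at least
$$\big(0.772e^{-1/4}-\tfrac12-O(\delta_0)\big)\ell\ge0.05\,\ell.$$
Finally, $M\int_I\ell\,dy=\int_{1/8}^{1/4}B\,d(M\ell)=\Omega(1/a)$.

*Step 4: termwise comparison.* Let $\omega a^2$ be small. For near $m$ we have $\Delta_m+\mu=O(a)$, so
$$H_\theta(\|c_m\|)-e_m\Gamma_m\le\omega\Delta_m-\omega e_m(\Delta_m+\mu).$$
This is the $m$-th term on the right of (15).

For any other $m$, either $s_m\ge a+2$ or $\Delta_m\le O(1)$. In both cases Lemma 3.5 gives $H_\theta(\|c_m\|)\le-\Omega(1/a)\le-\omega\mu$, which is at most that term. This proves (15). ∎

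## E Proof of Theorem 3.6

For $M\ge4$ we have $\mu'>0$. At $\varepsilon_M$, the ratios $\mu/(M+\lambda)$ and $\mu'/\lambda$ have a common value $t$. Concavity of $k\mapsto S_k$ gives
$$S_k\le\mu+(k-1)\mu'=t(M+\lambda k).$$
By (1), every $\texttt{RRSC}(k)$ has $\sqrt J\le\lambda t\sqrt{M/(M-1)}$.

Deleting one of $M$ normals at random shows that the expected maximum of $M-1$ normals is
$$\frac{(M-1)\mu+\mu'}M=t(M-1+\lambda).$$
So the smaller simplex has $\sqrt J=\lambda t\sqrt{(M-1)/(M-2)}$, which is strictly larger. By continuity this persists near $\varepsilon_M$.

The standard asymptotics $\mu\sim\sqrt{2\ln M}$ and $\mu-\mu'\sim1/\sqrt{2\ln M}$ give the last claim. ∎

## F Proof of Theorem 3.7

Let $\tau=\tanh(\varepsilon/2)$ and $\zeta=\sqrt{2/\pi}$. The one-bit scheme has $J=\zeta^2\tau^2$.

**The case $M=2$.** Write $Q_1=q_1+\bar qg$ as in Appendix D, and let $P=\mathbb Eg=\Phi(y)$. Since $\sup Q_m=q_m+\bar q$, privacy gives $q_m\ge\bar q/\lambda$.

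Half-spaces maximize the first moment at a given mass, so $\|\mathbb E[Xg]\|^2\le\varphi(y)^2$. Log-concavity of $\varphi/\Phi$, applied at $\pm y$, gives $\varphi(y)^2\le\zeta^2P(1-P)$. Hence
$$J(Q)\le\frac{\zeta^2P(1-P)}{\lambda^{-2}+\lambda^{-1}+P(1-P)}\le\zeta^2\tau^2.$$

**The case $\varepsilon\le1/(2M)$.** Write $Q_m=w_m(1+\tau f_m)$ with $|f_m|\le1$, and let $t_m=\mathbb Ef_m$. The function $\sum w_mf_m$ is a constant $\bar t$, and $\sum w_m=1-\tau\bar t$.

Write $\mathbb E[Xf_m]=\zeta(1-D_m)n_m$ with $n_m$ a unit vector and $D_m\in[0,1]$. With $\xi_m=\langle n_m,X\rangle$,
$$\zeta D_m=\mathbb E\big[|\xi_m|\,|f_m-\operatorname{sgn}\xi_m|\big].$$
The density of $|\xi_m|$ is at most $\zeta$. The second factor lies in $[0,2]$ and has mean at least $|t_m|$. Rearrangement gives $D_m\ge\pi t_m^2/8$.

Let $\bar D=\sum w_mD_m$. The symmetry $X\mapsto-X$ and a union bound give
$$\zeta\bar D\ge\mathbb E\Big[\min_m|\xi_m|\cdot\Big|\bar t-\sum_mw_m\operatorname{sgn}\xi_m\Big|\Big]\ge|\bar t|\,\mathbb E\min_m|\xi_m|\ge\frac{|\bar t|}{2M\zeta}.$$
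Since $\tau\le1/(4M)$,
$$\frac{J(Q)}{\zeta^2\tau^2}\le\sum_m\frac{w_m(1-D_m)}{1+\tau t_m}\le1-2\tau\bar t+\frac{\tau^2\sum w_mt_m^2}{1-\tau}-\frac{\bar D}{1+\tau}\le1-\frac{\bar D}5.$$
This proves optimality.

Equality requires $\bar D=0$, so that $\sum w_m\operatorname{sgn}\xi_m$ is almost surely constant. For `RRSC`, the $w_m$ are equal and the $n_m$ are the simplex vertices. The sum of signs is $2-M$ near $n_1$ and $M-2$ near $-n_1$. So equality fails for $M\ge3$.

**Sharpness.** Let $N=M/2$. Use the codebook $\pm e_1,\dots,\pm e_N$ of signed basis vectors with $(N-1)$-closest encoding. Then
$$\sqrt J=\frac{\lambda\big(N\zeta-\mathbb E\min_{j\le N}|X_j|\big)}{M+\lambda(N-1)}.$$
This exceeds $\zeta\tau$ exactly when $\mathbb E\min_j|X_j|<\zeta\tau$. Since $\Pr[|X_1|>t]\le e^{-\zeta t}$, that expectation is at most $1/(N\zeta)$. So $\tau>\pi/M$ suffices. ∎
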